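\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\D}{\mathcal D}

\title{Limits of Step-Size Tuning for Stochastic Gradient Descent\\ in High-Dimensional Single-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much can be gained by tuning unprojected online stochastic gradient descent (SGD) on a single-layer network with a polynomial activation. Rangriz showed that, at the critical step size, the rescaled correlation with the teacher is an Ornstein--Uhlenbeck process whose drift can have either sign at information exponent two. We optimize over all adaptive step-size rules and all initialization scales. For almost every polynomial of information exponent two, the resulting sample complexity of weak recovery in dimension $N$ takes one of three forms: $\Theta(N\log N)$; $N^{\kappa}$ up to logarithms, with an explicit real exponent that can be arbitrarily large; or $e^{\Theta(N)}$. In the last case SGD improves on random guessing by at most a constant factor in the overlap, even without label noise. For example, $\He_4-\He_2$ and $\He_4+\He_2$ have the same population loss on the unit sphere, but the first takes $\Theta(N\log N)$ samples and the second takes $e^{\Theta(N)}$. Every odd Hermite polynomial of degree at least three also takes $e^{\Theta(N)}$ samples.
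\end{abstract}

\section{Introduction}
The choice of step sizes has been part of the theory of stochastic gradient descent (SGD) since Robbins and Monro \cite{RM}. In high dimensions this choice has two effects. It sets the speed at which the algorithm descends the population loss, and it sets the rate at which gradient noise inflates the norm of the iterate. Both effects appear in the equations for order parameters of Saad and Solla \cite{SS}, and in the general limit theorem of Ben Arous, Gheissari, and Jagannath \cite{BGJ24}.

For single-index models, the norm is often removed from the problem by projecting onto the unit sphere after each step. In that setting, an activation of information exponent $p\ge2$ is weakly recovered from $N^{p-1}$ samples in dimension $N$, up to logarithmic factors \cite{BGJ21}. Without projection, comparable upper bounds are known in special cases, such as phase retrieval \cite{TV} and a ReLU student trained on the correlation loss \cite{BMI}. Wu \cite{Wu} studied gradient flow for non-monotone activations and found bad local minima in examples. He noted that leaving the sphere requires understanding how dilation changes the Hermite coefficients, and left this open.

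On the side of lower bounds, Barzilai and Shamir \cite{BS} showed that unprojected SGD also needs $N^{p-1}$ samples up to logarithms. Their theorem covers many architectures, and assumes a constant step size below a threshold, bounded gradients, and a bound on a gradient condition number. Superpolynomial lower bounds are known for periodic targets whose frequency grows with the dimension \cite{Sh,YS,BS}. A fixed polynomial target has no such intrinsic hardness, since other efficient methods learn it from nearly linearly many samples \cite{CM,DPLB}.

Our starting point is the work of Rangriz \cite{Ra} on unprojected SGD with the quadratic loss and step size $c_\delta/N$. At a fixed point of the radius, the rescaled correlation converges to an Ornstein--Uhlenbeck (OU) process. This process is mean-reverting when $p\ge3$, while for $p=2$ it may be mean-reverting or repelling. For phase retrieval, lowering $c_\delta$ always restores the repelling sign. These results concern $O(N)$ steps. They leave open whether tuning can always produce a repelling sign when $p=2$, and how long recovery takes if it cannot.

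In this paper, we answer both questions for polynomial activations. We allow every initialization scale and every rule that chooses the step size from the past, with no upper bound on the step size and even with knowledge of the teacher. For almost every polynomial with $p=2$, we find the best possible sample complexity. If some radius that the algorithm can sustain is repelling, it is of order $N\log N$. Otherwise it is decided by the behavior of the activation at the origin, and is either an explicit power of $N$ or exponential in $N$. The general lower bounds above are nearly linear for all of these activations.

Our lower bounds come from a single estimate for an exponential Lyapunov function, in the tradition of drift analysis \cite{Ha}. The idea that gradient noise dilutes the alignment is also central to \cite{BS}. The new ingredients are a weight on the overlap that depends on the radius and is built from the coefficients of the limit in \cite{Ra}, and a one-step inequality that holds uniformly over all step sizes.

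\section{Setting and Assumptions}
Let $N\ge3$ and let $x^*\in\mathbb S^{N-1}$ be the teacher. The data $Y_k=(a_k,y_k)$ are i.i.d., with
\[
a_k\sim\mathcal N(0,I_N),\qquad y_k=f(\langle a_k,x^*\rangle)+\epsilon_k .
\]
The loss is $L(x,Y)=(y-f(\langle a,x\rangle))^2$, and the population loss is $\Phi(x)=\E L(x,Y)$. We write $-\nabla L(x,Y)=ga$, where
\[
g=g(x,Y)=2\big(y-f(\langle a,x\rangle)\big)f'(\langle a,x\rangle).
\]
Online SGD is the recursion
\begin{equation}\label{sgd}
X_{k+1}=X_k+\delta_k\,g(X_k,Y_{k+1})\,a_{k+1}.
\end{equation}

Let $z\sim\mathcal N(0,1)$ and $\alpha_j=\E f^{(j)}(z)$, so that $f=\sum_j\alpha_j\He_j/j!$ in terms of the monic Hermite polynomials. The \emph{information exponent} $p$ is the least $j\ge1$ with $\alpha_j\ne0$. Adding a constant to $f$ does not change \eqref{sgd}, so we always take $\alpha_0=0$.

\begin{assumption}
Throughout the paper, $f$ and the law of $\epsilon_k$ do not depend on $N$, and:
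\begin{enumerate}
\item[(A1)] $f$ is a polynomial of degree $d$ and information exponent $p\ge2$;
\item[(A2)] $\epsilon_k$ is independent of $a_k$, and has mean zero, variance $C_\epsilon\ge0$, and a finite fourth moment.
\end{enumerate}
\end{assumption}

We track the \emph{correlation}, the \emph{squared norm}, and the \emph{overlap},
\[
m=\langle x,x^*\rangle,\qquad u=\|x\|^2,\qquad \rho=m/\sqrt u,
\]
and write $m_k,u_k,\rho_k$ for their values at $X_k$.

\begin{definition}
A \emph{run} is a solution of \eqref{sgd}, together with a filtration $(\mathcal F_k)$, such that:
\begin{enumerate}
\item $X_0\ne0$ is $\mathcal F_0$-measurable and $X_0/\|X_0\|$ is uniform on $\mathbb S^{N-1}$;
\item $Y_{k+1}$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$;
\item $\delta_k\in[0,\infty)$ is $\mathcal F_k$-measurable.
\end{enumerate}
For $\eta\in(0,1)$ let $\tau_\eta=\inf\{k:|\rho_k|\ge\eta\}$. The \emph{optimal sample complexity} $n^*(N,\eta)$ is the least $n$ for which some run has $\Prob(\tau_\eta\le n)\ge1/3$.
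\end{definition}

The norm of $X_0$ and the step sizes may depend on $N$, $f$, and $x^*$. Almost surely $X_k\ne0$ for all $k$, because $a_{k+1}$ is not parallel to $X_k$.

Our results are expressed through the following polynomials in $u$:
\begin{equation}\label{functionals}
\gamma(u)=\frac{\mathrm d}{\mathrm du}\E\big[f(\sqrt u z)^2\big],\qquad
A_j(u)=\alpha_j\,\E\big[f^{(j)}(\sqrt u z)\big],\qquad
\theta(u)=\gamma(u)-A_2(u).
\end{equation}
In particular, $\gamma(0)=f'(0)^2+f(0)f''(0)$ and $A_2(0)=\alpha_2f''(0)$. The functions $\gamma$ and $\theta$ are those of \cite{Ra}, written in the variable $u$. For $\delta_k=c_\delta/N$, the limit obtained there for $\tilde m=\sqrt N m$ has the form
\begin{equation}\label{ou}
\mathrm d\tilde m=-2\theta(u)\,\tilde m\,\mathrm dt+\sqrt{\Sigma(u)}\,\mathrm dB_t,\qquad
\frac{\mathrm du}{\mathrm dt}=-4u\gamma(u)+4c_\delta\,\mathsf n(u),
\end{equation}
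where $4\mathsf n(u)>0$ is the value of $\E g^2$ at $m=0$. Thus $u>0$ is a fixed point for some $c_\delta>0$ exactly when $\gamma(u)>0$. We do not use \eqref{ou} in the proofs, but it motivates the next definition.

\begin{definition}
The activation $f$ is \emph{repelling} if $\theta(u)<0<\gamma(u)$ for some $u>0$. It is \emph{reverting} if $\theta(u)>0$ for every $u>0$ with $\gamma(u)\ge0$.
\end{definition}

Positive constants $c,C$ may change from line to line. They may depend on $f$ and the noise law, but not on $N$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log N$.

\section{Main Results}
We begin with reverting activations, for which no choice of $c_\delta$ gives a repelling fixed point in \eqref{ou}. They fall into two regimes according to the sign of $A_2(0)=\alpha_2f''(0)$.

\subsection{Exponential regime}
\begin{theorem}\label{exp}
Let $f$ be reverting, and suppose that either $A_2(0)<0$, or $A_2(0)=0$ and $\gamma(0)\neq0$. There are $c,C>0$ such that, for every $N$, every run, every $\eta\in(0,1)$, and every $n\ge0$,
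\begin{equation}\label{expbound}
\Prob\Big(\max_{k\le n}|\rho_k|\ge\eta\Big)\le C(n+1)\,e^{-cN\eta^2}.
\end{equation}
Conversely, $n^*(N,\eta)\le Ce^{CN\eta^2}$ for $\eta\le1/2$. Hence $n^*(N,\eta)=e^{\Theta(N)}$ for each fixed $\eta\le1/2$.
\end{theorem}

\begin{remark}
By \eqref{expbound}, the best overlap among the first $n\ge2$ iterates is of order at most $\sqrt{(\log n)/N}$. This is the order achieved by the best of $n$ independent random directions.
\end{remark}

\subsection{Polynomial regime}
\begin{theorem}\label{poly}
Let $f$ be reverting with $A_2(0)>0$, and suppose that $f'(0)$, $\gamma(0)$, and $\theta(0)$ are nonzero. Put
\begin{equation}\label{kappa}
\kappa=1+\frac{|\gamma(0)|}{A_2(0)}=1+\frac{|f'(0)^2+f(0)f''(0)|}{\alpha_2f''(0)} .
\end{equation}
Then $n^*(N,\eta)=\tilde\Theta(N^\kappa)$ for each fixed $\eta\in(0,1)$. More precisely,
\[
\Prob\big(\tau_\eta\le N^\kappa(\log N)^{2-2\kappa}\big)\to0
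\]
uniformly over all runs, while a run with a constant step size has $|\rho_n|\to1$ in probability at a deterministic time $n=\tilde O(N^\kappa)$.
\end{theorem}

\begin{remark}
The exponent can be understood as follows. Under the gradient flow near the origin, $\rho$ grows like $e^{2A_2(0)t}$ while $u$ changes like $e^{-4\gamma(0)t}$. For $\rho$ to gain a factor $\sqrt N$, the squared norm must therefore pass through values as small as $N^{1-\kappa}$. Since $f'(0)\neq0$, the gradient noise does not vanish there, and it erases the overlap unless $\delta=O(u/N)$.
\end{remark}

\subsection{Quasi-linear regime}
\begin{theorem}\label{fast}
Let $f$ be repelling. For each sufficiently small fixed $\eta$, we have $n^*(N,\eta)=\Theta(N\log N)$. The upper bound is attained, with probability tending to one, by step sizes $\delta_k=c_\delta(u_k)/N$ for a bounded function $c_\delta$.
\end{theorem}

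The three regimes account for almost every activation of information exponent two.

\begin{corollary}\label{tri}
Fix $d\ge2$. For Lebesgue-almost every $(\alpha_2,\dots,\alpha_d)\in\R^{d-1}$, the activation $f=\sum_{j=2}^d\alpha_j\He_j/j!$ falls in exactly one of the following cases, and for each sufficiently small fixed $\eta$,
\[
n^*(N,\eta)=
\begin{cases}
\Theta(N\log N) & \text{if $f$ is repelling},\\
\tilde\Theta(N^{\kappa}) & \text{if $f$ is reverting and }\alpha_2f''(0)>0,\\
e^{\Theta(N)} & \text{if $f$ is reverting and }\alpha_2f''(0)<0.
\end{cases}
\]
Neither the case nor the exponent $\kappa$ of \eqref{kappa} depends on the noise law.
\end{corollary}

\subsection{Higher information exponents}
For $p\ge3$ we have $\theta=\gamma$, so the OU process is mean-reverting at every fixed point. This is compatible with both polynomial and exponential recovery times.

\begin{theorem}\label{high}
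Let $p\ge3$, and let $\eta$ be fixed and sufficiently small.
\begin{enumerate}
\item[(i)] If $\gamma>0$ on $[0,\infty)$, then \eqref{expbound} holds and $n^*(N,\eta)=e^{\Theta(N)}$.
\item[(ii)] If $\gamma$ changes sign from negative to positive at some $u_*>0$ with $A_p(u_*)>0$, then $n^*(N,\eta)=\tilde\Theta(N^{p-1})$.
\end{enumerate}
\end{theorem}

The rate in (ii) is the familiar one from \cite{BGJ21,BMI,BS}. We include it, for our loss and our class of step sizes, as a contrast to (i).

\subsection{Example: Hermite Activations}
\emph{Two quartics.} On the unit sphere, both $\He_4+\He_2$ and $\He_4-\He_2$ have population loss $48(1-m^4)+4(1-m^2)+C_\epsilon$. For $f=\He_4+\He_2=z^4-5z^2+2$, we compute
\[
\gamma=420u^3-450u^2+174u-20,\qquad A_2=24u-20,\qquad \theta=30u\,(14u^2-15u+5).
\]
The quadratic factor has no real root, so $f$ is reverting. Since $A_2(0)<0$, Theorem \ref{exp} gives $n^*=e^{\Theta(N)}$. For $f=\He_4-\He_2=z^4-7z^2+4$,
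\[
\gamma=420u^3-630u^2+342u-56,\qquad A_2=28-24u.
\]
Here $\gamma(1/2)=10$ and $\theta(1/2)=-6$, so Theorem \ref{fast} gives $n^*=\Theta(N\log N)$.

\medskip\noindent
\emph{A family of cubics.} For $f=\He_3+b\,\He_2$, we have $f'(0)=-3$, $A_2\equiv4b^2$, and
\[
\gamma=45u^2-36u+9+b^2(6u-2),\qquad \theta=45u^2-(36-6b^2)u+9-6b^2 .
\]
The discriminant of $\theta$ is $36(b^4+18b^2-9)$, which vanishes at $b_*=(3\sqrt{10}-9)^{1/2}\approx0.698$. For $|b|<b_*$, $\theta$ is positive everywhere. For $|b|>b_*$, its larger root is simple and positive, and $\gamma=4b^2>0$ there, so $f$ is repelling. Hence
\[
n^*=\begin{cases}
e^{\Theta(N)} & b=0,\\
\tilde\Theta\big(N^{\frac12+\frac{9}{4b^2}}\big) & 0<|b|<b_*,\\
\Theta(N\log N) & |b|>b_*.
\end{cases}
\]
At information exponent two, this family thus realizes every real exponent above $(11+3\sqrt{10})/4\approx5.12$. As $|b|$ crosses $b_*$, the exponent drops from that value to one.

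\medskip\noindent
\emph{Pure Hermite polynomials.} Mehler's formula gives $\sum_j\He_j(x)^2t^j/j!=(1-t^2)^{-1/2}e^{tx^2/(1+t)}$. Taking $x=\sqrt uz$ and averaging, we obtain for small $t>0$
\[
\sum_{j\ge0}\frac{t^j}{j!}\,\E\big[\He_j(\sqrt uz)^2\big]
=\frac1{\sqrt{(1-t)(1+t-2ut)}}
=\frac1\pi\int_0^\pi\frac{\mathrm d\psi}{1-t(\cos2\psi+2u\sin^2\psi)} .
\]
For $f=\He_p$ with $p\ge3$, comparing coefficients yields
\[
\gamma(u)=\frac{2p\,p!}{\pi}\int_0^\pi\sin^2\psi\,\big(\cos2\psi+2u\sin^2\psi\big)^{p-1}\,\mathrm d\psi .
\]
If $p$ is odd, then $\gamma>0$ everywhere. If $p$ is even, then $\gamma$ is strictly increasing and $\gamma(1)>0$, while $\gamma(0)<0$ because $2\sin^2\psi=1-\cos2\psi$. Also $A_p\equiv(p!)^2$. By Theorem \ref{high}, $n^*=\tilde\Theta(N^{p-1})$ for even $p$, and $n^*=e^{\Theta(N)}$ for odd $p$.

\section{Discussion}
The discussion in \cite{Ra} associates a repelling OU limit with quasi-linear sample complexity, and a mean-reverting one with polynomial sample complexity. Theorem \ref{fast} confirms the first association, provided that the step size may respond to the norm. The second cannot be turned into an upper bound. Mean reversion at every sustainable radius is compatible with arbitrarily large polynomial rates and with exponential rates, and both occur at information exponent two.

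The difference from spherical SGD lies in how the norm is maintained. Projection keeps the iterate at $u=1$, where the coefficient $A_p(1)=\alpha_p^2$ has the favorable sign, and it does so without changing the overlap. Unprojected SGD can resist an inward radial drift only through gradient noise, which lowers the overlap. For a reverting activation, this loss exceeds the gain from the signal at every radius that can be sustained. The two quartics show that the spherical landscape does not detect this.

Our lower bounds concern the iterates of single-sample SGD whose step size is fixed before the current sample is seen. They do not cover clipping, large batches, or estimators computed from the whole trajectory. We have not classified the null set excluded in Corollary \ref{tri}, which contains the even reverting polynomials with $A_2(0)>0$. The two cases of Theorem \ref{high} are also not exhaustive.

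\section{Proofs}
For $x\ne0$ with $|\rho|<1$, we write
\[
z=\langle a,x\rangle/\sqrt u,\qquad a_*=\langle a,x^*\rangle=\rho z+\sqrt{1-\rho^2}\,\xi,\qquad Z=(z^2+\xi^2)^{1/2}.
\]
Then $z,\xi$ are independent standard Gaussians, $|a_*|\le Z$, and $g$ is a function of $(z,\xi,\epsilon)$. The variable $\|a\|^2-Z^2\sim\chi^2_{N-2}$ is independent of $(z,\xi,\epsilon)$. We abbreviate $\E_k=\E[\,\cdot\mid\mathcal F_k]$ and $\ell=\log N$.

\subsection{Proof of Theorem \ref{exp}}
\begin{lemma}\label{basic}
We have
\begin{equation}\label{grad}
\E[ga]=2Sm\,x^*-2\Gamma x,\qquad
S=\sum_{j=2}^d\frac{A_j(u)\,m^{j-2}}{(j-1)!},\qquad
\Gamma=\gamma(u)-2\sum_{j=2}^d\frac{A_j'(u)\,m^j}{j!}.
\end{equation}
Moreover, uniformly over $x\ne0$ with $|\rho|\le1/2$,
\begin{gather}
\E\big[g^{2i}e^{Z^2/4}\big]\le C(\E g^2)^i\qquad(i=1,2),\label{moments}\\
\E g^2\ge c\,\E\big[f'(\sqrt uz)^2\big]>0,\qquad uS^2\le C\rho^{2p-4}\,\E g^2.\label{signal}
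\end{gather}
\end{lemma}
\begin{proof}
The Hermite expansion of a Gaussian covariance gives $\E[f(\langle a,x\rangle)f(a_*)]=\sum_jA_j(u)m^j/j!$. Therefore
\[
\Phi(x)=\E\big[f(\sqrt uz)^2\big]-2\sum_{j=2}^d\frac{A_j(u)\,m^j}{j!}+\E\big[f(z)^2\big]+C_\epsilon,
\]
and \eqref{grad} follows from $\E[ga]=-\nabla\Phi$.

Write $g=P_1+\epsilon P_2$, where $P_1,P_2$ are polynomials in $(z,\xi)$ of degree less than $2d$. Then $\E g^2=\E P_1^2+C_\epsilon\E P_2^2$. All norms on this finite-dimensional space of polynomials are equivalent, so $\E[P^4e^{Z^2/4}]\le C(\E P^2)^2$ on it. Since the noise law is fixed, $\E\epsilon^4\le CC_\epsilon^2$. This proves \eqref{moments} for $i=2$, and the case $i=1$ follows from Cauchy--Schwarz.

Given $z$, the variable $f(a_*)$ is a polynomial in $\xi$ with leading coefficient $\alpha_d(1-\rho^2)^{d/2}/d!$. Its conditional variance is thus at least $\alpha_d^2(1-\rho^2)^d/d!\ge c$. Hence $\E g^2\ge\E\operatorname{Var}(g\mid z)\ge c\,\E[f'(\sqrt uz)^2]$. Finally, Gaussian integration by parts gives
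\[
u^{(j-1)/2}|A_j(u)|=\big|\alpha_j\E[f'(\sqrt uz)\He_{j-1}(z)]\big|\le C(\E g^2)^{1/2}.
\]
Since $\sqrt u\,|S|\le\sum_{j\ge p}u^{(j-1)/2}|A_j(u)|\,|\rho|^{j-2}$, this proves \eqref{signal}.
\end{proof}

For $\Lambda\ge1$, a \emph{$\Lambda$-weight} is a pair $(\nu,w)$ of functions on $(0,\infty)$ such that
\begin{gather}
1/\Lambda\le\nu\le\Lambda,\qquad s\mapsto\nu(e^s)\text{ is $\Lambda$-Lipschitz},\label{nu}\\
uw'(u)=(1-\nu(u))\,w(u),\qquad 0<w\le1.\label{w}
\end{gather}
We associate to it the functions
\begin{equation}\label{WD}
W(x)=w(u)\rho^2,\qquad \D(x)=\big(1-\nu(u)\rho^2\big)S-\big(1-\nu(u)\big)\Gamma .
\end{equation}
Along the gradient flow, $W$ has logarithmic derivative $4\D$. The condition $\nu>0$ means that $W$ decreases when $u$ increases at fixed $m$, which is the main effect of gradient noise. In the next two lemmas, constants depend on the weight only through $\Lambda$.

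\begin{lemma}\label{step}
Let $(\nu,w)$ be a $\Lambda$-weight and let $\mathcal E=\{Z^2\le N/64,\ N/2\le\|a\|^2\le2N\}$. There are $\lambda_0\in(0,1/4]$ and $C_1>0$ such that, for all $x\ne0$ with $|\rho|\le1/2$, all $\delta\ge0$, and all $\lambda\in(0,\lambda_0]$,
\[
\E\big[e^{\lambda NW(x+\delta ga)}\mathbf 1_{\mathcal E}\big]
\le C_1+\exp\Big\{\lambda NW(x)\Big(1+\frac{C_1}{N}\,\frac{u\,\D_+^2}{\E g^2}\Big)\Big\},
\]
where $\D_+=\max(\D(x),0)$.
\end{lemma}
\begin{proof}
Write $\nu=\nu(u)$ and $\omega=\sqrt{w(u)}\le1$, and set
\[
v=\omega\sqrt N\rho,\qquad H=\delta g\sqrt{N/u},\qquad V=vH,\qquad \beta=2\omega(a_*-\nu\rho z).
\]
Then $v^2=NW(x)\le N$ and $|\beta|\le CZ$. The step multiplies the squared norm by
\[
R=1+2Hz/\sqrt N+H^2\|a\|^2/N .
\]
With $J(t)=w(ut)/(t\,w(u))$, we have
\[
NW(x+\delta ga)=(v+\omega Ha_*)^2J(R),\qquad J(1)=1,\qquad tJ'(t)=-\nu(ut)J(t).
\]
Let $\Delta=NW(x+\delta ga)-v^2$. We first bound $\Delta$ pointwise on $\mathcal E$.

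Suppose that $|H|\le1$. Then both $R$ and $1+2Hz/\sqrt N$ lie in $[3/4,4]$. On this interval, \eqref{nu} shows that $J\le C$, that $-C\le J'\le-c$, and that $J'$ is $C$-Lipschitz. Since $\|a\|^2/N\in[1/2,2]$, we get
\[
J(R)-1\le-\frac{2\nu Hz}{\sqrt N}+\frac{CH^2z^2}{N}-c_1H^2,\qquad
|J(R)-1|\le C\Big(\frac{|Hz|}{\sqrt N}+H^2\Big).
\]
Now expand
\[
\Delta=v^2(J(R)-1)+2\omega Va_*+2\omega Va_*(J(R)-1)+\omega^2H^2a_*^2J(R).
\]
The first two terms sum to at most $V\beta-c_1V^2+CH^2Z^2$. The third is at most $CH^2Z^2+C|VH|Z\le CH^2Z^2+c_1V^2/2$, and the fourth is at most $CH^2Z^2$. Hence
\begin{equation}\label{small}
\Delta\le V\beta-\tfrac12c_1V^2+CH^2Z^2\qquad\text{if }|H|\le1.
\end{equation}

Suppose that $|H|>1$. Then $R\ge1+H^2/4$, so $J(R)\le(5/4)^{-1/\Lambda}=:1-c_2$. Also $\omega^2J(R)=w(uR)/R\le4/H^2$. Using $(v+t)^2\le(1+c_2)v^2+(1+1/c_2)t^2$, we obtain
\begin{equation}\label{large}
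\Delta\le-c_2^2v^2+CZ^2\qquad\text{if }|H|>1.
\end{equation}

It follows that there are constants $c_0,C_0$ such that, on $\mathcal E$,
\begin{align}
\Delta&\le C_0Z^2-c_0\min(V^2,v^2),\label{pt1}\\
\Delta&\le\Delta_1:=V\beta-c_0\min(V^2,v^2)+C_0(1+Z^2)V^2/|v|\qquad\text{if }|v|\ge1.\label{pt2}
\end{align}
For \eqref{pt1}, use $V\beta\le c_1V^2/4+CZ^2$ in \eqref{small}. For \eqref{pt2}, use $H^2\le V^2/|v|$ in \eqref{small}. When $|H|>1$ we have $1\le|V|\le V^2/|v|$, so the last term of $\Delta_1$ dominates $|V\beta|+CZ^2$, and \eqref{large} applies.

We now take expectations. Let $s^2=\E V^2$. Since $V$ is a deterministic multiple of $g$, \eqref{moments} gives $\E[V^{2i}e^{Z^2/4}]\le Cs^{2i}$ for $i=1,2$. By the Paley--Zygmund inequality, $\Prob(V^2\ge s^2/2)\ge c_3$. Fix $M\ge1$ with $c_0c_3M^2/2\ge2C_0+1$. Below we choose $K\ge M$ large, and then $\lambda_0\le\min\{1/4,1/(8C_0)\}$ small. We use the inequality $e^t\le1+t+t^2e^{t_+}$.

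\emph{Case 1: $|v|<K$.} By \eqref{pt1}, the expectation in the lemma is at most $e^{K^2}\E e^{Z^2/8}\le C$.

\emph{Case 2: $|v|\ge K$ and $s\ge M$.} On $\mathcal E$, we have $\Delta\le\bar\Delta:=C_0Z^2-c_0\min(V^2,M^2)$. The choice of $M$ gives $\E\bar\Delta\le-1$. Thus $\E e^{\lambda\bar\Delta}\le1-\lambda+CM^4\lambda^2\le1$ if $\lambda_0$ is small.

\emph{Case 3: $|v|\ge K$ and $s<M$.} On $\mathcal E$, we have $\Delta\le\bar\Delta:=\min(\Delta_1,C_0Z^2)$. Since $\min(V^2,v^2)\ge V^2-V^4/v^2$,
\[
\E\bar\Delta\le\E[V\beta]-c_0s^2+Cs^2\big(M^2/K^2+1/K\big)\le\E[V\beta]-c_0s^2/2
\]
if $K$ is large. Moreover $\lambda\bar\Delta_+\le Z^2/8$ and $|\bar\Delta|\le|\Delta_1|\le C(1+Z^2)(|V|+V^2)$. Hence $\E[\bar\Delta^2e^{\lambda\bar\Delta_+}]\le CM^2s^2$, and for small $\lambda_0$,
\[
\E e^{\lambda\bar\Delta}\le1+\lambda\big(\E[V\beta]-c_0s^2/4\big).
\]
By \eqref{grad}, $\E[g(a_*-\nu\rho z)]=2m\D$. Since $s=|v|\delta(N\E g^2/u)^{1/2}$ and $\omega vm=|v|\sqrt{uW(x)}$, this gives
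\[
\E[V\beta]=4s\,\D\,\big(uW(x)/\E g^2\big)^{1/2}.
\]
Maximizing over $s\ge0$, we conclude that
\[
\E e^{\lambda\bar\Delta}\le\exp\Big\{\frac{16\lambda}{c_0}\,W(x)\,\frac{u\,\D_+^2}{\E g^2}\Big\}.
\]
In Cases 2 and 3, multiplying by $e^{\lambda v^2}$ completes the proof.
\end{proof}

\begin{lemma}\label{hit}
Let $(\nu,w)$ be a $\Lambda$-weight, $\eta\in(0,1/2]$, and $B\ge0$. Suppose that $u\,\D_+^2\le B\,\E g^2$ whenever $x\ne0$ and $|\rho|<\eta$. Then, for every run and every $n$,
\[
\Prob(\tau_\eta\le n)\le C(n+1)\exp\big\{-c\,(\inf w)\,N\eta^2\,e^{-CBn/N}\big\}.
\]
\end{lemma}
\begin{proof}
Put $\lambda_k=\lambda_0(1+C_1B/N)^{-k}$. For $k\le\tau_\eta$, let $U_k=e^{\lambda_kNW(X_k)}$ if $\mathcal E$ occurred in each of the first $k$ steps, and $U_k=0$ otherwise. Lemma \ref{step} with $\lambda=\lambda_{k+1}$ gives $\E_kU_{k+1}\le U_k+C_1$ on $\{k<\tau_\eta\}$.

The even moments of $\sqrt N\rho_0$ are bounded by those of a standard Gaussian, so $\E U_0\le\E e^{z^2/4}=\sqrt2$. Hence $\E U_{n\wedge\tau_\eta}\le C(n+1)$. At each step before $\tau_\eta$, the event $\mathcal E$ fails with conditional probability at most $Ce^{-cN}$, by chi-squared tail bounds. Markov's inequality now gives
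\[
\Prob(\tau_\eta\le n)\le C(n+1)\,e^{-\lambda_n(\inf w)N\eta^2}+Cne^{-cN}.
\]
We have $\lambda_n\ge\lambda_0e^{-C_1Bn/N}$. Since $(\inf w)\eta^2\le1$, the second term also satisfies the claimed bound.
\end{proof}

It remains to construct a weight with $\D\le0$. This is where the reverting condition enters.

\begin{lemma}\label{weight}
Let $f$ be reverting. Suppose that either \textup{(a)} $A_2(0)<0$, or \textup{(b)} $A_2(0)\ge0$ and $\gamma(0)\theta(0)\ne0$. Put $q=0$ in case \textup{(a)} and $q=A_2(0)/\gamma(0)$ in case \textup{(b)}. Then there are $\Lambda\ge1$, $\eta_0\in(0,1/2]$, and a function $\nu$ satisfying \eqref{nu}, such that $\D\le0$ whenever $u>0$ and $|\rho|\le\eta_0$. Any positive solution of $uw'=(1-\nu)w$ satisfies $w(u)\asymp\min(u,1)^q$.
\end{lemma}
\begin{proof}
\emph{Small $u$.} Uniformly in $\rho$, we have $S=A_2(0)+O(\sqrt u)$ and $\Gamma=\gamma(0)+O(u)$. In case (a), take $\nu=1$. Then $\D=(1-\rho^2)S<0$ for small $u$ and $|\rho|\le1/2$.

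In case (b), we first note that $\theta(0)/\gamma(0)>0$. Indeed, if $\gamma(0)<0$, then $\theta(0)\le\gamma(0)<0$. If $\gamma(0)>0$, then the reverting condition gives $\theta(0)\ge0$, and $\theta(0)\ne0$. Take $\nu=\theta(0)/\gamma(0)-\gamma(0)u^{1/4}$. For small $u$, this is positive and
\[
\D=\nu\gamma(0)-\theta(0)-\nu\rho^2A_2(0)+O(\sqrt u)\le-\gamma(0)^2u^{1/4}+O(\sqrt u)<0 .
\]

\emph{Large $u$.} The polynomial $\gamma$ has degree $d-1$ and a positive leading coefficient, while $A_j$ has degree at most $(d-j)/2$. Since $|m|\le\sqrt u$, both $S$ and $\Gamma-\gamma$ are $O(u^{d/2-1})$. Take $\nu=1-u^{-1/2}$. Then $\D\le Cu^{d/2-1}-cu^{d-3/2}<0$ for large $u$.

\emph{Intermediate $u$.} At $\rho=0$, we have $\D=\nu\gamma(u)-\theta(u)$. For each $u>0$, some positive constant $\nu$ makes this negative. A large one works if $\gamma(u)<0$. A small one works if $\gamma(u)\ge0$, because then $\theta(u)>0$. The same constant works in a neighborhood of $u$.

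The conditions $\nu>0$ and $\nu\gamma<\theta$ are preserved by convex combinations. A finite partition of unity therefore gives a smooth positive $\nu$ that satisfies $\nu\gamma<\theta$ on $(0,\infty)$ and agrees with the above choices near $0$ and $\infty$. On the remaining compact range of $u$, uniform continuity gives $\D\le0$ for $|\rho|\le\eta_0$, if $\eta_0$ is small.

The explicit forms at the two ends give \eqref{nu}. They also give $1-\nu=q+O(u^{1/4})$ near $0$ and $1-\nu=u^{-1/2}$ near $\infty$. Integrating $(1-\nu)/u$ proves the claim about $w$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{exp}}]
Lemma \ref{weight} applies with $q=0$; note that $\theta(0)=\gamma(0)$ if $A_2(0)=0$. We may thus normalize $w$ so that $c\le w\le1$. Since $\tau_\eta\ge\tau_{\eta_0\eta}$, Lemma \ref{hit} at level $\eta_0\eta$ with $B=0$ proves \eqref{expbound}.

For the converse, let $|\rho(x)|<\eta\le1/2$. For each value of $\epsilon$, $g$ is a nonzero polynomial in $(z,\xi)$, so $g\ne0$ almost surely. Hence $|\rho(x+\delta ga)|\to|a_*|/\|a\|$ almost surely as $\delta\to\infty$. Moreover,
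\[
P_N:=\Prob\big(|a_*|>\eta\|a\|\big)\ge\Prob\big(a_*^2>4N\eta^2\big)\,\Prob\big(\|a\|^2-a_*^2\le3N\big)\ge ce^{-CN\eta^2}.
\]
Before $\tau_\eta$, let $\delta_k$ be the least positive integer for which $|\rho_{k+1}|\ge\eta$ has conditional probability at least $P_N/2$. Then $\Prob(\tau_\eta\le\lceil2/P_N\rceil)\ge1-1/e>1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{poly}}
Let $\zeta_{k+1}=g(X_k,Y_{k+1})a_{k+1}+\nabla\Phi(X_k)$, so that $\E_k\zeta_{k+1}=0$. We write $\zeta^\parallel=\langle\zeta,x^*\rangle$, and use the superscript $\perp$ for the projection orthogonal to $x^*$. Let $S_k,\Gamma_k$ be the values of $S,\Gamma$ at $X_k$. For a constant step size $\delta$, \eqref{grad} gives
\begin{equation}\label{split}
m_{k+1}=\big(1-2\delta(\Gamma_k-S_k)\big)m_k+\delta\zeta^\parallel_{k+1},\qquad
X^\perp_{k+1}=(1-2\delta\Gamma_k)X_k^\perp+\delta\zeta^\perp_{k+1}.
\end{equation}
While $\|X_k\|$ is bounded by a constant, Cauchy--Schwarz gives
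\begin{equation}\label{noise}
\E_k(\zeta^\parallel_{k+1})^2\le C,\qquad \E_k\|\zeta_{k+1}\|^2\le CN.
\end{equation}
We will use the $\mathcal F_{k-1}$-measurable products
\[
\Pi_k=\prod_{i<k}(1-2\delta\Gamma_i),\qquad \Pi_k^\parallel=\prod_{i<k}\big(1-2\delta(\Gamma_i-S_i)\big).
\]

\begin{proof}[\textbf{Proof of Theorem \ref{poly}}]
\emph{Lower bound.} Take $\nu$ from Lemma \ref{weight}(b), for which $|q|=1/(\kappa-1)$. We may assume $\eta\le\eta_0$. Define
\[
\underline u=(\ell^2/N)^{\kappa-1},\qquad
\nu_N(u)=1+\big(\nu(u)-1\big)\min\big\{1,(\log(u/\underline u))_+\big\}.
\]
Then $\nu_N$ satisfies \eqref{nu} with $2\Lambda$ in place of $\Lambda$. A positive solution of $uw_N'=(1-\nu_N)w_N$ is constant on $(0,\underline u]$, changes by a bounded factor on $[\underline u,e\underline u]$, and is proportional to $w$ on $[e\underline u,\infty)$. Normalizing $\sup w_N=1$, we obtain a $2\Lambda$-weight with
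\[
\inf w_N\ge c\,\underline u^{|q|}=c\,\ell^2/N .
\]
Let $|\rho|<\eta$. For this weight, $\D\le0$ when $u\ge e\underline u$. When $u<e\underline u$, we have $|\D|\le C$, and $\E g^2\ge c$ by \eqref{signal} and $f'(0)\ne0$. Thus Lemma \ref{hit} applies with $B=C\underline u$. For $n\le N/\underline u=N^\kappa\ell^{2-2\kappa}$, it gives
\[
\Prob(\tau_\eta\le n)\le CN^\kappa e^{-c\eta^2\ell^2}\to0 .
\]

\emph{Upper bound.} Write $A=A_2(0)$, and define $T=O(\ell)$ by $e^{4AT}=N\ell$. Let $r(t)=\sigma e^{-2\gamma(0)t}$, with $\sigma$ chosen so that $\max_{[0,T]}r=\ell^{-3}$. The minimum of $r$ on $[0,T]$ then satisfies $r_{\min}^2=\ell^{-6}(N\ell)^{1-\kappa}$. Take $X_0$ uniform on the sphere of radius $\sigma$, and put
\[
\delta=\frac{r_{\min}^2}{N\ell^2},\qquad n=\lfloor T/\delta\rfloor=\tilde O(N^\kappa).
\]
Let $\tau$ be the first $k$ with $\|X_k\|>1/\ell$. For $i<\tau$, we have $\Gamma_i=\gamma(0)+O(1/\ell)$ and $S_i=A+O(1/\ell)$. Since $n\delta=O(\ell)$ and $n\delta^2\to0$, it follows that
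\[
\sigma\Pi_k\asymp r(k\delta),\qquad \sigma\Pi_k^\parallel\asymp r(k\delta)\,e^{2Ak\delta}\qquad(k\le n\wedge\tau),
\]
with deterministic constants.

By \eqref{split}, the processes $X_k^\perp/(\sigma\Pi_k)$ and $\sqrt Nm_k/(\sigma\Pi_k^\parallel)$, stopped at $n\wedge\tau$, are martingales. By \eqref{noise}, the second moments of the increments of each sum to at most $Cn\delta^2N/r_{\min}^2\le C/\ell$. Doob's inequality shows that, with probability tending to one, both stay within $\ell^{-1/3}$ of their initial values. With probability tending to one, we also have $\ell^{-1/4}\le\sqrt N|\rho_0|\le\ell^{1/4}$. On these events,
\[
\|X_k^\perp\|\asymp r(k\delta),\qquad |m_k|\asymp|\rho_0|\,r(k\delta)\,e^{2Ak\delta}\qquad(k\le n\wedge\tau).
\]
In particular $\|X_{n\wedge\tau}\|\le C\ell^{-9/4}$, which forces $\tau>n$ for large $N$. Finally, $|m_n|/\|X_n^\perp\|\ge c|\rho_0|\sqrt{N\ell}\ge c\ell^{1/4}$, so $|\rho_n|\to1$.
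\end{proof}

\subsection{Proofs of Theorem \ref{fast} and Corollary \ref{tri}}
The weight $\nu=w=1$ has $\D=(1-\rho^2)S$. Lemma \ref{hit} and \eqref{signal} therefore give, for every run and every $\eta\le1/2$,
\begin{equation}\label{general}
\Prob(\tau_\eta\le n)\le C(n+1)\exp\big\{-cN\eta^2\exp(-C\eta^{2p-4}n/N)\big\}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{fast}}]
A repelling activation has $\theta\ne\gamma$, so $p=2$. For $n\le c'N\ell$ with $c'$ small, the right side of \eqref{general} is at most $CN\ell\,e^{-c\eta^2\sqrt N}$. This proves the lower bound.

For the upper bound, fix $u_*>0$ with $\theta(u_*)<0<\gamma(u_*)$, and define
\[
c_\delta(u)=\frac{4u\gamma(u)-(u-u_*)}{4\mathsf n(u)}\qquad\text{on } I=[u_*-2h,u_*+2h]\subset(0,\infty).
\]
Here $h>0$ is small enough that $c_\delta>0$ and $\theta<0$ on $I$. Set $c_\delta=0$ outside $I$. Take $X_0$ uniform on the sphere of radius $\sqrt{u_*}$, and $\delta_k=c_\delta(u_k)/N$. Let $\tau$ be the first $k$ with $u_k\notin I$ or $|\rho_k|\ge\eta$. Let $n=\lceil C_2N\ell\rceil$, where $C_2$ is chosen below.

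We first confine the radius. Before $\tau$, we have $\E g^2=4\mathsf n(u)+O(\eta)$, $\E[g^2\|a\|^2]=N\E g^2+O(1)$, and $\E[g^4\|a\|^4]=O(N^2)$. The increment of $u$ is $2\delta g\langle a,x\rangle+\delta^2g^2\|a\|^2$. So \eqref{grad} gives, for $k<\tau$,
\[
\E_k[u_{k+1}-u_k]=\delta_k\big(u_*-u_k+O(\eta+1/N)\big),\qquad \E_k(u_{k+1}-u_k)^2\le C/N^2 .
\]
For small $\eta$ and large $N$, the drift points toward $u_*$ whenever $|u_k-u_*|\ge h$. By Doob's inequality, with probability tending to one, the martingale part of $u_k$ stays in $[-h/4,h/4]$ up to time $n\wedge\tau$. On this event, suppose that $u_k>u_*+h$ with $k\le n\wedge\tau$. Summing increments from the last $j<k$ with $u_j\le u_*+h$ gives $u_k\le u_*+3h/2+O(1/N)$. The same argument applies below $u_*$. Thus $u_{n\wedge\tau}\in I$, and it suffices to show that $\Prob(\tau\le n)\to1$.

Let $\tilde m_k=\sqrt Nm_k$ and $\Delta_k=\tilde m_{k+1}-\tilde m_k$. For $k<\tau$,
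\[
\E_k\Delta_k=\mu_k\tilde m_k/N,\qquad \E_k\Delta_k^2=s_k/N,\qquad \E_k|\Delta_k|^3\le CN^{-3/2},
\]
where $\mu_k=2c_\delta(u_k)(S_k-\Gamma_k)$ and $s_k=c_\delta(u_k)^2\,\E_k[g^2a_*^2]$. Both lie in a fixed compact subset of $(0,\infty)$. This is because $S-\Gamma=-\theta(u)+O(\eta)$, and $\E[g^2a_*^2]$ is a positive continuous function of $(\rho,u)$.

Choose a constant $K\ge1$ so that always $2\mu_kK\ge s_k$, and let $F(t)=\log(K+t^2)$. The functions $F'$ and $F'''$ are bounded. By Taylor's formula, for $k<\tau$ and large $N$,
\[
N\,\E_k\big[F(\tilde m_{k+1})-F(\tilde m_k)\big]
\ge\frac{2\mu_k\tilde m_k^4+(2\mu_kK-s_k)\tilde m_k^2+s_kK}{(K+\tilde m_k^2)^2}-\frac{C}{\sqrt N}\ge c_4>0 .
\]
The martingale part of $F(\tilde m_{n\wedge\tau})$ has variance $O(n/N)=O(\ell)$. Outside an event of vanishing probability, $\tau>n$ therefore implies $F(\tilde m_n)\ge(c_4C_2-1)\ell$. But $\tau>n$ also implies $F(\tilde m_n)\le\ell+C$. Taking $C_2=3/c_4$ completes the proof.
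\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{tri}}]
For $d=2$, $\gamma$ and $\theta$ are positive multiples of $3u-1$ and $u-1$, so $f$ is repelling. Let $d\ge3$. Each of $f'(0)$, $A_2(0)$, $\gamma(0)$, $\theta(0)$ is a polynomial in $(\alpha_2,\dots,\alpha_d)$. At $f=\He_3+\He_2$ their values are $-3,4,7,3$, so all four are nonzero almost everywhere.

We claim that $\gamma\theta$, which has degree $2d-2$, has only simple roots for almost every $f$. Its discriminant is a polynomial in the $\alpha_j$, so one example in each degree suffices. We have one in degree two. Suppose that $f$ is an example of degree $d-1$. It has $\alpha_2\ne0$, since $\gamma\ne\theta$. Let $\gamma_t,\theta_t$ be the polynomials attached to $f+t\He_d$, and let $t\downarrow0$.

These polynomials converge coefficientwise to $\gamma,\theta$, and their leading coefficients are a fixed positive multiple of $t^2$. Hence $2d-4$ roots of $\gamma_t\theta_t$ converge to the distinct roots of $\gamma\theta$. By the formula for the sum of the roots, each of $\gamma_t,\theta_t$ has one further root, of modulus $\asymp t^{-2}$. If these two coincided, they would be a root of
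\[
\gamma_t-\theta_t=A_2(u)+t\,\alpha_2\,\E\big[\He_d''(\sqrt uz)\big].
\]
For odd $d$, this is the fixed nonzero polynomial $A_2$. For even $d$, its leading coefficient is a fixed nonzero multiple of $t$, and its other coefficients are bounded. In both cases its roots are $O(1/t)$ by Cauchy's bound. So the two large roots differ, and the claim follows.

Suppose that $\gamma\theta$ has simple roots and that $f$ is not reverting. Then $\theta(u)\le0\le\gamma(u)$ for some $u>0$. At most one of these is an equality, and then $u$ is a simple root. Both inequalities are therefore strict at some nearby point, so $f$ is repelling. The corollary now follows from Theorems \ref{exp}, \ref{poly}, and \ref{fast}.
\end{proof}

\subsection{Proof of Theorem \ref{high}}
\begin{proof}[\textbf{Proof of Theorem \ref{high}}]
In case (i), $A_2\equiv0$ and $\theta=\gamma>0$, so Theorem \ref{exp} applies. In case (ii), apply \eqref{general} at level $\ell/\sqrt N$. For $n\le N^{p-1}\ell^{4-2p}$, it gives $\Prob(\tau_\eta\le n)\le CN^{p-1}e^{-c\ell^2}$, which proves the lower bound.

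For the upper bound we adapt the martingale and comparison argument of \cite{BGJ21}. Choose $I=[u_*-3h,u_*+3h]\subset(0,\infty)$ on which $A_p>0$ and $\gamma$ has the sign of $u-u_*$. If $\eta$ is small, then for $u\in I$ and $|\rho|\le\eta$,
\begin{equation}\label{signs}
(u-u_*)\Gamma>0\ \text{ when }|u-u_*|\ge h,\qquad S\ge cm^{p-2}\ \text{ when }m\ge0 .
\end{equation}
Take $X_0$ uniform on the sphere of radius $\sqrt{u_*}$. With a large constant $C_3$, put
\[
\mu=\frac1{\ell\sqrt N},\qquad \delta=\frac{\mu^p}{\ell},\qquad n=\big\lceil C_3\mu^{2-p}/\delta\big\rceil=\tilde O(N^{p-1}).
\]
Let $Q_k=u_*\Pi_k^2$, and let $\tau$ be the first $k$ with $u_k\notin I$, $Q_k\notin I$, or $|\rho_k|\ge\eta$. Then $\Pi_k\asymp1$ for $k\le\tau$. In terms of the martingale $M_k=\delta\sum_{i<k\wedge\tau}\zeta_{i+1}/\Pi_{i+1}$, equation \eqref{split} reads
\begin{equation}\label{duhamel}
\frac{X_k^\perp}{\Pi_k}=X_0^\perp+M_k^\perp,\qquad
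\frac{m_k}{\Pi_k}=m_0+M_k^\parallel+2\delta\sum_{i<k}\frac{S_im_i}{\Pi_{i+1}}\qquad(k\le\tau).
\end{equation}
We have $n\delta^2=O(\mu^2/\ell)$. By \eqref{noise} and Doob's inequality, the event
\[
\mu\le m_0\le1/\ell,\qquad \max_{k\le n}|M_k^\parallel|\le\mu/2,\qquad \max_{k\le n}\|M_k\|\le1/\ell
\]
has probability tending to $1/2$. We show that $\tau_\eta\le n$ on this event.

By \eqref{duhamel}, $(1-\rho_k^2)u_k=Q_k+o(1)$ for $k\le n\wedge\tau$. For small $\eta$, this gives $|u_k-Q_k|\le h/2$ whenever also $|\rho_k|<\eta$. The increments of $Q_k$ before $\tau$ are $O(\delta)$, and by \eqref{signs} they point toward $u_*$ when $|Q_k-u_*|\ge3h/2$. Hence $|Q_k-u_*|\le2h$ for all $k\le n\wedge\tau$. It follows that $\tau\le n$ implies $|\rho_\tau|\ge\eta$.

Suppose that $\tau>n$. By \eqref{signs}, \eqref{duhamel}, and induction, $m_k/\Pi_k\ge b_k$ for $k\le n$, where
\[
b_0=\mu/2,\qquad b_{k+1}=b_k+c\delta b_k^{p-1}.
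\]
Once this sequence reaches $2^jb_0$, it reaches $2^{j+1}b_0$ within $1+(c\delta)^{-1}(2^jb_0)^{2-p}$ further steps. For large $C_3$, the sum of these numbers over $0\le j\le2\ell$ is at most $n$. Thus $b_n\ge4^{\ell}b_0\to\infty$. This contradicts $u_n\in I$ and $\Pi_n\asymp1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} D.~Barzilai and O.~Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
\bibitem{BGJ21} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{Journal of Machine Learning Research}, 22(106):1--51, 2021.
\bibitem{BGJ24} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. \emph{Communications on Pure and Applied Mathematics}, 77(3):2030--2080, 2024.
\bibitem{BMI} G.~Braun, M.~Ha Quang, and M.~Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. In \emph{AISTATS}, 2025. arXiv:2503.23642.
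\bibitem{CM} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. In \emph{Conference on Learning Theory}, 2020.
\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. In \emph{Conference on Learning Theory}, 2024.
\bibitem{Ha} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14(3):502--525, 1982.
\bibitem{Ra} P.~Rangriz. Limit theorems for stochastic gradient descent in high-dimensional single-layer networks. arXiv preprint, November 2025.
\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{The Annals of Mathematical Statistics}, 22(3):400--407, 1951.
\bibitem{SS} D.~Saad and S.~A. Solla. Exact solution for on-line learning in multilayer neural networks. \emph{Physical Review Letters}, 74(21):4337--4340, 1995.
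\bibitem{Sh} O.~Shamir. Distribution-specific hardness of learning neural networks. \emph{Journal of Machine Learning Research}, 19(32):1--29, 2018.
\bibitem{TV} Y.~S. Tan and R.~Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. arXiv:1910.12837, 2019.
\bibitem{Wu} L.~Wu. Learning a single neuron for non-monotonic activation functions. In \emph{AISTATS}, 2022. arXiv:2202.08064.
\bibitem{YS} G.~Yehudai and O.~Shamir. Learning a single neuron with gradient methods. In \emph{Conference on Learning Theory}, 2020. arXiv:2001.05205.
\end{thebibliography}
\end{document}
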